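# On Sample-Based Implementation of Person-by-Person Optimal Non-Smooth Fusion Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**—Under known distributions, multiple detector systems are commonly designed to be person-by-person optimal, meaning that no change of a single parameter lowers the expected cost. We study how many training examples this requires when the distributions are unknown. Suppose that the cost lies in $[0,1]$ and has variation at most $B\ge1$ in each of its $n$ parameters separately. Under this condition, no sample size that is independent of the number of detectors guarantees near-optimality in the global sense. We show that $O(\epsilon^{-2}\ln(nB/\epsilon\delta))$ examples nevertheless suffice to find, with probability $1-\delta$, a rule that no change of one parameter improves by more than $\epsilon$. For $\delta\le\epsilon\le1/8$ this is optimal up to a constant factor.

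The bound follows from a general theorem on local optimization, in which the covering number of one neighborhood replaces that of the entire class of rules. The procedure attaining it takes time exponential in $1/\epsilon$. A second, deterministic procedure needs only $O(1/\epsilon)$ rounds, at the price of a factor $O(\ln^3(2/\epsilon))$ in sample size. It runs in polynomial time whenever costs and empirical covers of neighborhoods can be computed in polynomial time.

**Keywords**—Distributed decision fusion, person-by-person optimality, bounded variation, sample complexity, local search.

## I. Introduction

A multiple detector system combines local decisions to choose between hypotheses $H_0$ and $H_1$ [3]. Optimizing the detectors and the fuser jointly is NP-hard even when the distributions are known [7]. The customary design criterion is therefore person-by-person optimality, which comes from team theory [4]: each component must be optimal when the others are held fixed. It yields the familiar coupled threshold equations [5] and the iterations that solve them [6].

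In applications one often has training examples instead of distributions. Rao asked which rules designed for known distributions can be implemented from a finite sample. He treated Lipschitz fusion functions in [2]. To include discontinuous rules, such as Boolean combinations of threshold tests, he proposed in [1] the condition of bounded variation in each parameter separately. He left sharper bounds and computation open.

This condition turns out to be too weak for the global guarantee stated in [1] (see Section II). In this paper we show that it does support person-by-person optimality, with a sample size that is only logarithmic in the number of parameters.

An example is a pair $z=(x,H)$, where $H$ is the true hypothesis. Here $x$ is the vector of detector decisions, or the vector of measurements if the detectors are also being designed. A parameter vector $q\in[0,1]^n$ specifies a fusion function $R(q,x)$, whose decision has cost $c(q,z)$, normalized to lie in $[0,1]$. The examples are independent with a common unknown distribution $P$, and the detectors may be arbitrarily correlated. The expected cost is
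$$C(q)=\int c(q,z)\,dP(z). \tag{1.1}$$
Let $\Gamma(q)$ be the set of vectors that differ from $q$ in at most one coordinate, and define
$$\Delta(q)=C(q)-\inf_{q'\in\Gamma(q)}C(q'). \tag{1.2}$$
We seek $\hat q$ such that $\Delta(\hat q)\le\epsilon$ with probability at least $1-\delta$.

The usual approach is to approximate $C$ uniformly over all rules [8]. It underlies the sample-based designs in [1], [9], and also work on local minima [10] and on equilibria of sampled games [11]. It needs order $n/\epsilon^2$ examples already for the OR of $n$ threshold detectors, and under separate bounded variation it gives no bound in terms of $n$ and $B$.

Alternatively, one can descend one coordinate at a time, which takes $O(1/\epsilon)$ steps. A fresh sample for each step gives a total of order $\epsilon^{-3}$, up to logarithms. For finite neighborhoods, reusing the sample through differential privacy reduces this to $\epsilon^{-5/2}$, again up to logarithms [12]–[14]. These methods do not apply directly to a discontinuous function of a real parameter, since even thresholds on the line cannot be properly learned with privacy [16]. Recently, [15] took up the question of answering $k$ adaptive queries from $\sqrt k/\epsilon+1/\epsilon^2$ examples, up to logarithms. We claim nothing about adaptive queries as such, and for finite neighborhoods a version of our Theorem 2 may also follow from bounds of that type.

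Our main result is that a sample of size
$$l=O\!\left(\frac{\nu}{\epsilon^2}\ln\frac{nB}{\epsilon\delta}\right) \tag{1.3}$$
suffices for every $P$. Here $B\ge1$ bounds the variation, and $\nu\in[\epsilon,1]$ is a known bound on the expected cost of a starting rule; one may always take $\nu=1$. For $\delta\le\epsilon\le\nu/8$ we prove a matching lower bound, on problems that a single step of descent would solve. In this range, *reaching a person-by-person optimum takes no more examples, up to a constant, than taking one step toward it*. Theorem 1 proves the upper bound for arbitrary neighborhoods with bounded covering numbers. It thus also covers feedforward detection networks of any depth whose nodes use rules of bounded VC dimension.

Several ingredients are borrowed. Theorem 1 uses the exponential mechanism [17], covers computed from a separate sample [18], and the generalization property of stable selections [12], [19]. The new step is to make a single selection from a whole tree of covers, so that the dependence on the main sample does not accumulate along a descent. Theorem 2 adapts the ideas of reweighting after a detected error [20] and of checking against a holdout sample and counting transcripts [21].

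Section II describes the fusion functions and their covers. Section III gives the two procedures and the lower bounds.

## II. Non-Smooth Fusion Functions and Their Neighborhoods

We write $c_q=c(q,\cdot)$. The expectation of $f$ is $Pf$, and its average over a sample $S$ is $P_Sf$.

The cost has *separate variation at most $B$* if
$$\sum_{s=1}^{r}\bigl|c((t_s,q_{-i}),z)-c((t_{s-1},q_{-i}),z)\bigr|\le B \tag{2.1}$$
for every example $z$, every coordinate $i$, all values $q_{-i}$ of the other coordinates, and all $t_0<\dots<t_r$. This is the condition of [1], with the bound made explicit and uniform. Any fixed Boolean function of the tests $x_i>q_i$, $i=1,\dots,n$, satisfies it with $B=1$.

Condition (2.1) does not permit global optimization. List all fusion rules $g_1,g_2,\dots$ on $N$ binary decisions, and choose distinct numbers $t_1,t_2,\dots$ in $[0,1]$. Let $R((t_j,t_j),\cdot)$ decide as $g_j$ does, and let $R(q,\cdot)$ decide $H_0$ for all other $q\in[0,1]^2$. An axis-parallel line contains at most one point $(t_j,t_j)$, so the zero-one cost satisfies (2.1) with $n=B=2$.

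Now let $x$ be uniform and let $H=g(x)$ for a uniformly random rule $g$. The optimal cost is zero. With at most $2^{N-1}$ examples, every method has average cost at least $1/4$, since half of the inputs have not been seen. Hence Theorem 1 of [1], whose sample size does not involve $N$, fails as stated. Its proof bounds a pseudo-dimension through the dependence on $q$, whereas the covering argument needs the pseudo-dimension of the functions of $z$. The same example shows that (1.2) cannot be strengthened to allow changes of two coordinates.

We work in the following general setting. Let $Q$ be any set of rules with costs $c_q:Z\to[0,1]$. Each $q\in Q$ has a neighborhood $\Gamma(q)\subseteq Q$ containing $q$, and $\Delta$ is defined by (1.2). Neighborhoods need not be symmetric. We assume that the suprema and selections below are measurable, which is automatic when $Z$ is countable, as it is for binary detector decisions.

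A set $G\subseteq\Gamma(q)$ is an *$\eta$-cover under a measure $\mu$* if every $a\in\Gamma(q)$ has some $b\in G$ with $\mu|c_a-c_b|\le\eta$. A nonincreasing integer-valued function $K(\eta)$ is a *local covering bound* if every $\Gamma(q)$ has an $\eta$-cover of size at most $K(\eta)$ under every finitely supported probability measure. Nothing is assumed about $Q$ as a whole.

**Lemma 1:** Under (2.1), $K(\eta)=n(\lfloor B/\eta\rfloor+1)$ is a local covering bound for the coordinate neighborhoods.

*Proof:* On one axis-parallel line, take points $t_0<\dots<t_r$ whose costs are at pairwise $L^1(\mu)$ distance greater than $\eta$. Integrating (2.1) gives $r\eta\le B$. A maximal such set is an $\eta$-cover of the line, and $\Gamma(q)$ is a union of $n$ lines. ∎

Fix $\eta$ and put $K=K(\eta/8)$. For a sample $A$, let $G(q,A)$ be an $\eta$-cover of $\Gamma(q)$ under $P_A$, chosen by a fixed rule. We write it as a list of exactly $K$ members, with repetitions if necessary. We call it *good* if it is a $4\eta$-cover under $P$. In that case
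$$\Delta(q)\le \max_{q'\in G(q,A)}\,[C(q)-C(q')]+4\eta. \tag{2.2}$$
The next lemma is a standard symmetrization bound (compare [8]).

**Lemma 2:** Fix $q$, and let $A$ consist of $m\ge8/\eta$ independent examples. Then $G(q,A)$ fails to be good with probability at most $2K^2e^{-m\eta/13}$.

*Proof:* Let $\mathcal F=\{|c_a-c_b|:a,b\in\Gamma(q)\}$. If the cover is not good, some $f\in\mathcal F$ has $P_Af\le\eta$ and $Pf>4\eta$. For such an $f$ and an independent copy $A'$ of $A$, Chebyshev's inequality gives
$$\Pr[P_{A'}f<3\eta]\le \frac{16}{mPf}\le\frac12 .$$
So the failure probability is at most twice the probability that some $f\in\mathcal F$ has $P_Af\le\eta$ and $P_{A'}f\ge3\eta$.

Condition on the unordered pairs formed by the $i$th members of $A$ and $A'$. Under $(P_A+P_{A'})/2$, the class $\mathcal F$ has an $\eta/4$-cover by at most $K^2$ of its members. On the event just described, some $g$ in this cover has $P_Ag\le3\eta/2$ and $P_{A'}g\ge5\eta/2$. Then $V=P_Ag+P_{A'}g\ge5\eta/2$ and $P_{A'}g-P_Ag\ge V/4$.

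The number $V$ is fixed by the conditioning. The quantity $m(P_{A'}g-P_Ag)$ is a sum of terms with independent random signs, and the squares of these terms sum to at most $mV$. Hoeffding's inequality therefore bounds the probability for each $g$ by $e^{-mV/32}\le e^{-m\eta/13}$. ∎

## III. Sample-Based Person-by-Person Optimal Rules

### A. The Sample Size

**Theorem 1:** Suppose that the costs lie in $[0,1]$ and that $K(\cdot)$ is a local covering bound. Let $0<\epsilon\le\nu\le1$ and $0<\delta\le1/2$, and let $q^0$ be a given rule with $C(q^0)\le\nu$. Put
$$\eta=\epsilon/11,\qquad K=K(\eta/8),\qquad \lambda=\ln\frac{K}{\eta\delta}.$$
There is a randomized procedure, not depending on $P$, that uses at most $44\nu\lambda/\eta^2$ examples and returns $\hat q$ with
$$\Pr\bigl[\Delta(\hat q)\le\epsilon\ \text{ and }\ C(\hat q)\le C(q^0)+\epsilon\bigr]\ge1-\delta .$$

*Proof:* Put
$$k=\lfloor\nu/\eta\rfloor+4,\qquad m_0=\lceil26\lambda/\eta\rceil,\qquad m=\lceil6\nu\lambda/\eta^2\rceil .$$
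Draw independent samples $A_1,\dots,A_k$ of size $m_0$ and a sample $S$ of size $m$. Since $\nu/\eta\ge11$, we have $k\le15\nu/(11\eta)$. The total number of examples is thus at most $(27\cdot15/11+7)\nu\lambda/\eta^2\le44\nu\lambda/\eta^2$.

Build a $K$-ary tree of depth $k$ whose nodes $s$ carry rules $q_s$. The root carries $q^0$. If $s$ has depth $|s|=j<k$, its children carry the members of $G(q_s,A_{j+1})$. The tree does not depend on $S$. Write $\hat C(q)=P_Sc_q$, and give each node the weight
$$W(s)=\exp\Bigl(-\frac{\lambda}{\eta}\,\hat C(q_s)-2\lambda|s|\Bigr). \tag{3.1}$$
The procedure draws one node $\hat s$ with probability proportional to its weight and returns $\hat q=q_{\hat s}$. We establish four properties of this node.

*(i) Comparison with the root.* Except with probability $2e^{-\lambda}$,
$$\hat C(\hat q)+\eta|\hat s|\le\hat C(q^0)+\eta. \tag{3.2}$$
Indeed, a node that violates (3.2) has weight at most $e^{-\lambda-\lambda|s|}$ times that of the root. Moreover $\sum_se^{-\lambda|s|}\le\sum_{j\ge0}(\eta\delta)^j\le2$.

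*(ii) Comparison with the children.* Except with probability $e^{-\lambda}$, every child $s'$ of $\hat s$ satisfies
$$\hat C(q_{s'})>\hat C(\hat q)-3\eta. \tag{3.3}$$
Indeed, a node $s$ that violates (3.3) has a child of weight at least $e^{\lambda}W(s)$. Distinct nodes have distinct children. So the violating nodes carry at most a fraction $e^{-\lambda}$ of the total weight.

*(iii) The cover at the selected node.* A union bound over the tree would be too costly, so we bound the fraction of weight that lies on bad covers. For $j<k$, let $W_j$ be the total weight at depth $j$. Let $W_j'$ be the part of it on nodes $s$ for which $G(q_s,A_{j+1})$ is not good.

The rules and weights at depth $j$ are determined by $S,A_1,\dots,A_j$, and so they are independent of $A_{j+1}$. Lemma 2 and linearity of expectation give
$$E[W_j'/W_j]\le2K^2e^{-2\lambda}=2\eta^2\delta^2 .$$
The weight of the whole tree is at least $W_j$. Hence the probability that $|\hat s|<k$ and the cover at $\hat s$ is not good is at most $2k\eta^2\delta^2$.

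*(iv) Empirical and expected costs.* Put $t=\lambda/(\eta m)$, so that $3t\le\eta/(2\nu)\le1/22$. Condition on $A_1,\dots,A_k$ and fix a node $s$. Let $\rho(z_1,\dots,z_m)>0$ be the probability of selecting $s$ when $S=(z_1,\dots,z_m)$. Changing one example changes each weight by a factor at most $e^t$, and hence changes $\rho$ by a factor at most $e^{2t}$.

Let $\rho_i=E[\rho\mid z_1,\dots,z_i]$. Given $\hat s=s$ and $z_1,\dots,z_{i-1}$, the example $z_i$ has density $\rho_i/\rho_{i-1}$ with respect to $P$. This density lies in $[e^{-2t},e^{2t}]$.

For a fixed $f:Z\to[0,1]$ we have $e^{tf}\le1+te^tf$ and $e^{-tf}\le1-te^{-t}f$. Taking conditional expectations successively gives
$$E\bigl[e^{tmP_Sf}\mid \hat s=s\bigr]\le \exp(tm\,e^{3t}Pf),\qquad E\bigl[e^{-tmP_Sf}\mid \hat s=s\bigr]\le \exp(-tm\,e^{-3t}Pf).$$
Since $tm\eta=\lambda$, Markov's inequality shows that
$$e^{-3t}Pf-\eta\le P_Sf\le e^{3t}Pf+\eta \tag{3.4}$$
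except with conditional probability $2e^{-\lambda}$. We apply this to the costs at the root, at $s$, and at the children of $s$. These at most $K+2$ functions are fixed by the conditioning. Since $e^{3t}-1\le4t\le2\eta/(3\nu)$, inequality (3.4) implies
$$|P_Sf-Pf|\le2\eta\qquad\text{whenever } Pf\le3\nu/2. \tag{3.5}$$

The failure probabilities in (i)–(iv) sum to at most
$$(2K+7)e^{-\lambda}+2k\eta^2\delta^2\le\frac{9\delta}{11}+\frac{15\delta}{121}<\delta .$$
Suppose that none of these failures occurs. By (3.5) at the root and by (3.2),
$$\hat C(\hat q)+\eta|\hat s|\le C(q^0)+3\eta\le\nu+3\eta .$$
Thus $|\hat s|<k$, and the cover at $\hat s$ is good. By (3.4), $C(\hat q)\le e^{1/22}(\nu+4\eta)\le3\nu/2$. So (3.5) applies at $\hat s$ and gives $C(\hat q)\le C(q^0)+5\eta$.

If a child of $\hat s$ carries a rule $q'$ with $C(q')\le C(\hat q)$, then (3.5) applies to it as well. Together with (3.3), this gives
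$$C(q')\ge\hat C(q')-2\eta>\hat C(\hat q)-5\eta\ge C(\hat q)-7\eta .$$
By (2.2), $\Delta(\hat q)\le11\eta=\epsilon$. ∎

If every neighborhood has at most $K$ members, it can serve as its own cover. The samples $A_j$ and step (iii) are then unnecessary, and the same proof works with $\lambda=\ln(9K/\delta)$. The sample size becomes
$$O\bigl(\nu\epsilon^{-2}\ln(K/\delta)\bigr), \tag{3.6}$$
whatever the size of $Q$.

**Corollary 1:** Let $\epsilon,\nu,\delta$ and $q^0$ be as in Theorem 1.

(a) If the cost has separate variation at most $B\ge1$, then the sample size (1.3) suffices.

(b) Consider a feedforward network of $n$ nodes, each of which computes one bit from its inputs by a rule from a class of VC dimension at most $d\ge1$. Suppose that the cost depends only on $z$ and these bits, and that $\Gamma(q)$ allows the rule at any one node to be replaced. Then it suffices to take
$$l=O\!\left(\frac{\nu}{\epsilon^2}\Bigl[d\ln\frac2\epsilon+\ln\frac n\delta\Bigr]\right).$$

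*Proof:* Part (a) follows from Lemma 1. For (b), the inputs of a node do not depend on its own rule. With the other rules fixed, two rules at that node therefore give the same cost whenever they produce the same bit. A class of VC dimension $d$ has an $\eta$-cover by at most $e(d+1)(2e/\eta)^d$ of its members under any probability measure [22]. Multiplying by $n$ gives a local covering bound. ∎

Detection systems often operate at small error probabilities, where relative precision matters. The next result gives it without any assumption on a starting rule.

**Corollary 2:** Let $K(\cdot)$ be a local covering bound, and let $\alpha,\nu\in(0,1]$ and $0<\delta\le1/2$. From
$$O\!\left(\frac{1}{\alpha^2\nu}\ln\frac{K(\alpha\nu/352)}{\alpha\nu\delta}\right)$$
examples one can find $\hat q$ such that $\Delta(\hat q)\le\alpha\max\{C(\hat q),\nu\}$ with probability at least $1-\delta$.

*Proof:* Use stages $s=0,1,\dots$ with $\nu_s=2^{-s}$ and fresh examples. The last stage is the first one with $\nu_s\le4\nu$. Then every $\nu_s\ge\nu$, and there are at most $1/\nu$ stages.

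Stage $s$ starts from a rule of cost at most $\nu_s$; any rule will do for $s=0$. It applies Theorem 1 with precision $\alpha\nu_s/4$ and failure probability $\delta\nu/2$, and obtains a rule $q$. At the last stage we return $q$, which satisfies $\Delta(q)\le\alpha\nu$.

At an earlier stage, estimate $C(q)$ from $\lceil64\nu_s^{-1}\ln(2/\delta\nu)\rceil$ fresh examples. By the multiplicative Chernoff bounds, the following holds except with probability $\delta\nu/2$.

- If the estimate exceeds $3\nu_s/8$, then $C(q)\ge\nu_s/4$. We return $q$, since $\Delta(q)\le\alpha C(q)$.
- Otherwise $C(q)\le\nu_{s+1}$, and $q$ starts the next stage.

The sample size follows from $\sum_s1/\nu_s\le2/\nu$. ∎

### B. Computation

The tree in Theorem 1 has $K^{O(\nu/\epsilon)}$ nodes. Under (2.1) this is polynomial in $n$, $B$ and $1/\epsilon$ when $\nu/\epsilon$ is bounded, but not in general. We now give a procedure that follows a single path.

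Let $0<\epsilon\le1$ and $0<\delta\le1/2$, and put
$$\eta=\epsilon/7,\quad K=K(\eta/8),\quad T=\lfloor4/\eta\rfloor+1,\quad J=\lceil\log_2T\rceil+2,$$
$$\tau=\eta/J,\qquad\Lambda=\ln(8TJ^2K/\delta).$$
Draw samples $S_1,\dots,S_J$ of size $m=\lceil700\Lambda/\tau^2\rceil$, and write $P_j=P_{S_j}$. Also draw $T+1$ auxiliary samples of size $\lceil26\Lambda/\eta\rceil$.

The procedure maintains a rule $q$, initially arbitrary, and its cover $G$, computed from the first auxiliary sample. It also maintains functions $f_1,\dots,f_{J-1}$ on $Z$, initially zero. These define the weights
$$w_J=1,\qquad w_j=(1+f_j)\,w_{j+1}\quad(1\le j<J).$$
We say that *level $j$ objects, with witness $q'\in G$*, if
$$P_j\bigl[w_j(c_q-c_{q'})\bigr]>\eta+(j-1)\tau. \tag{3.7}$$
In each of at most $T$ rounds, find the lowest level $j$ that objects and its first witness $q'$. Then proceed as follows.

1. If no level objects, stop.
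2. If $j=1$, replace $q$ by $q'$ and compute its cover from the next unused auxiliary sample.
3. If $j>1$, keep $q$ and add $(\tau/16)\,w_j(c_q-c_{q'})$ to $f_{j-1}$.

The output $\hat q$ is the final rule. Thus only the first sample moves the rule, and each later sample corrects the weights of the one before it.

**Theorem 2:** Suppose that the costs lie in $[0,1]$ and that $K(\cdot)$ is a local covering bound. The deterministic procedure above uses
$$l=O\!\left(\frac1{\epsilon^2}\,\ln^3\frac2\epsilon\;\ln\frac{K}{\epsilon\delta}\right)$$
examples, and $\Pr[\Delta(\hat q)>\epsilon]\le\delta$ for every $P$. It computes $O(1/\epsilon)$ covers, and performs $O((K+J)l/\epsilon)$ further cost evaluations and arithmetic operations.

*Proof:* The counts follow from the description, since the functions $f_j$ need only be stored at the sample points.

By induction over the rounds, $|f_j|\le1/J$ and $0\le w_j\le e$ everywhere. Indeed, each update has absolute value at most $e\tau/16$, and $Te\tau/16\le5e/(16J)<1/J$. This argument does not depend on how the levels and witnesses are chosen.

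Let $M_j$ be the number of rounds in which the lowest objecting level is $j$. Put $L_j=M_j+\dots+M_J$ and $L_{J+1}=0$. We show that $L_j$ decreases geometrically with $j$.

For $1\le i<J$, define
$$\Psi_i(f)=P_{i+1}f-P_if-\tfrac12P_if^2 .$$
Consider an update of $f_i$, and put $g=w_{i+1}(c_q-c_{q'})$. Level $i+1$ objects and level $i$ does not, so $P_{i+1}g-P_i[(1+f_i)g]>\tau$. The update therefore increases $\Psi_i(f_i)$ by at least
$$\frac{\tau^2}{16}-\frac{e^2}{2}\Bigl(\frac{\tau}{16}\Bigr)^2\ge\frac{3\tau^2}{64}.$$
No other step changes $f_i$. Hence, at the end of the run,
$$\Psi_i(f_i)\ge\frac{3\tau^2}{64}\,M_{i+1}. \tag{3.8}$$

For an upper bound, fix $f$ with $|f|\le1$, and let $z,z'$ be independent examples. We use $e^y\le1+y+y^2$ for $|y|\le1$, together with $|f+f^2/2|\le3|f|/2$. These give
$$E\exp\Bigl(\tfrac18\bigl[f(z')-f(z)-\tfrac12f(z)^2\bigr]\Bigr)\le\exp\Bigl(\bigl[\tfrac1{64}+\tfrac9{256}-\tfrac1{16}\bigr]Pf^2\Bigr)\le1 .$$
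Consequently,
$$\Pr[\Psi_i(f)\ge y]\le e^{-my/8}\qquad(y>0). \tag{3.9}$$

Now condition on the auxiliary samples and on $S_1,\dots,S_{i-1}$. A *record* is a list of triples consisting of a round, a level at least $i$, and a position in the current cover. Any record can be replayed without $S_i,\dots,S_J$, as follows. In each round, test the levels below $i$. If none objects, follow the record's first entry for that round, and stop if there is no such entry.

The actual run is reproduced by a record with $L_i$ entries. There are at most $(TJK)^L$ records with $L$ entries. Each produces a final function $f_i$ with $|f_i|\le1$ that does not depend on $S_i$ or $S_{i+1}$.

Apply (3.9) with $y=3\tau^2L/256$, so that $my/8\ge\Lambda L$. The probability that some record with $L\ge1$ entries has $\Psi_i(f_i)\ge3\tau^2L/256$ is at most
$$\sum_{L\ge1}\bigl(TJKe^{-\Lambda}\bigr)^L\le\frac{\delta}{4J}.$$
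Comparing with (3.8), we conclude that, except with probability $\delta/4$,
$$M_{i+1}\le L_i/4\qquad(1\le i<J). \tag{3.10}$$
This inequality is trivial when $L_i=0$.

Assume (3.10). If $L_{i+2}\le L_{i+1}/2$, then
$$L_{i+1}=M_{i+1}+L_{i+2}\le L_i/4+L_{i+1}/2,$$
and so $L_{i+1}\le L_i/2$. Downward induction from $L_{J+1}=0$ proves this for every $i$. In particular $L_2\le M_1$. Also $L_J\le T/2^{J-1}<1$, so $L_J=0$.

The quantity $P_1[w_1c_q]$ is nonnegative and is initially at most $1$. Each move lowers it by more than $\eta$. Each weight update raises it by at most $e^2\tau/16\le\eta/2$. Therefore
$$\eta M_1\le1+\eta L_2/2\le1+\eta M_1/2 .$$
It follows that $L_1\le2M_1\le4/\eta<T$. So the procedure ends in a round in which no level objects.

Since $L_J=0$, the final rule and cover equal those of the replay with $i=J$ and the empty record. The rule and cover of that replay are independent of $S_J$. We apply Hoeffding's inequality to them, and use the fact that level $J$ does not object. Outside a further event of probability $Ke^{-m\eta^2/2}\le\delta/4$, every $q'$ in the final cover satisfies
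$$C(\hat q)-C(q')\le P_J(c_{\hat q}-c_{q'})+\eta\le3\eta .$$

Finally, each auxiliary sample is independent of the rule for which it is used. By Lemma 2, all the covers are good except with probability $2(T+1)K^2e^{-2\Lambda}\le\delta/4$. Then (2.2) gives $\Delta(\hat q)\le7\eta=\epsilon$. ∎

Under (2.1) we have $K=O(nB/\epsilon)$. Suppose that on each axis-parallel line the cost of an example is piecewise constant, with breakpoints and values computable in polynomial time. Then the covers of Lemma 1 are found by sorting the breakpoints and greedily choosing a maximal separated set. The whole procedure then runs in polynomial time. This includes every efficiently evaluable Boolean function of threshold detectors, such as the OR rule that motivates [1].

### C. Lower Bounds

Part (a) of the next theorem shows that the sample size is optimal. Part (b) shows that it matters that all the components share one cost.

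**Theorem 3:** Let $0<\delta\le1/4$.

(a) Let $n\ge1$, $B\ge1$, $0<\nu\le1$ and $0<\epsilon\le\nu/8$. There is a fusion function whose zero-one cost satisfies (2.1), together with a family of distributions under which every rule has expected cost at most $\nu$, with the following property. Any procedure that achieves $\Pr[\Delta(\hat q)>\epsilon]\le\delta$ throughout the family needs
$$l\ge\frac{\nu}{384\,\epsilon^2}\ln\frac{nB}{\delta}.$$

(b) Let $n\ge2$ and $0<\epsilon\le1/8$, and give each coordinate $i$ its own cost $c_i\in[0,1]$ of separate variation at most $1$. Call $q$ an $\epsilon$-equilibrium if no change of any $q_i$ lowers the expectation of $c_i$ by more than $\epsilon$. Finding one with probability $1-\delta$ can require $n\ln2/(192\epsilon^2)$ examples, even when an exact equilibrium is known to exist.

*Proof:* We use a standard testing argument. Suppose that $D\ge2$ distributions have pairwise Kullback–Leibler divergences at most $\kappa$, and that a procedure identifies each of them from $l$ examples with probability at least $1-\delta$. Under the first distribution, some other index $j$ is returned with probability at most $\delta/(D-1)$. Under the $j$th, it is returned with probability at least $1-\delta$. The data processing inequality gives
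$$l\kappa\ge(1-\delta)\ln\frac{D-1}{\delta}-\ln2\ge\frac14\ln\frac{D-1}{\delta}. \tag{3.11}$$
We also use that the divergence of Bernoulli$(a)$ from Bernoulli$(b)$ is at most $(a-b)^2/[b(1-b)]$.

(a) Take $D$ detectors that err independently of one another and of $H$. One unknown detector has error probability $\nu/2-2\epsilon$, and the others have error probability $\nu/2$. These $D$ distributions have $\kappa\le48\epsilon^2/\nu$. The fusion function copies the decision of detector $j(q)$, where $j(q)$ is defined in one of two ways.

- Take $D=\lfloor B\rfloor+1$, divide $[0,1]$ into $D$ intervals, and let $j(q)$ be the index of the interval containing $q_1$. The variation is at most $B$.
- Take $D$ to be the largest power of two not exceeding $n+1$. Let $j(q)\in\{0,\dots,D-1\}$ be the bitwise exclusive OR of the indices $i<D$ with $q_i>1/2$. The variation is at most $1$.

In both cases, every detector can be reached from every $q$ by changing at most one coordinate. Hence $\Delta(q)=2\epsilon$ unless $j(q)$ is the best detector, and (3.11) applies. The larger of the two choices has $D-1\ge\max(n,B)/2$. Since $\delta\le1/4$, it follows that $(D-1)/\delta\ge\sqrt{nB/\delta}$, which proves (a).

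(b) Let $a\in\{0,1\}^n$ record which coordinates of $q$ exceed $1/2$. Call coordinate 1 *active* if $a_1\ne a_2$, and call coordinate 2 active otherwise. An example consists of independent bits $z_a$, one for each $a$. The active coordinate has cost $z_a$, and all other coordinates have cost $1/2$.

Let $z_a$ have mean $1/2+2\epsilon$, except that it has mean $1/2$ at one unknown $a^*$. At $a^*$ all expected costs are minimal, so we have an exact equilibrium. At any other $a$, the active coordinate gains $2\epsilon$ by crossing $1/2$. So a successful procedure identifies $a^*$. Now apply (3.11) with $D=2^n$ and $\kappa\le48\epsilon^2$. ∎

When $\delta\le\epsilon$, we have $\ln(nB/\epsilon\delta)\le2\ln(nB/\delta)$. Corollary 1(a) and Theorem 3(a) therefore show that, for $B\ge1$ and $\delta\le\epsilon\le\nu/8$, the worst-case sample size for person-by-person optimality under (2.1) is
$$\Theta\!\left(\frac{\nu}{\epsilon^2}\ln\frac{nB}{\delta}\right).$$
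Taking $D=K\ge2$ mutually neighboring rules in the proof of (a) shows that (3.6) is optimal for all $\epsilon\le\nu/8$ and $\delta\le1/4$.

## IV. Conclusions

We considered fusion functions whose cost has bounded variation in each parameter separately, in the case when only training examples are available. This condition does not allow global optimization, or even optimization over pairs of parameters, with a sample size independent of the number of detectors. It does allow person-by-person optimization, with a sample size that is logarithmic in the number of parameters and in the variation. This size is optimal up to a constant when $\delta\le\epsilon\le\nu/8$. More generally, for a common bounded cost, the covering number of a single neighborhood bounds the number of examples needed for a local optimum, however rich the class of all rules is.

Two questions remain open. For $\nu=1$ and fixed $n$, $B$ and $\delta$, our upper and lower bounds differ by a factor of order $\ln(1/\epsilon)$. We also do not know whether a polynomial-time procedure can attain the sample size of Theorem 1 without the additional logarithmic factors of Theorem 2.

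## References

[1] N. S. V. Rao, "On sample-based implementation of non-smooth decision fusion functions."

[2] N. S. V. Rao, "Distributed decision fusion using empirical estimation," *IEEE Trans. Aerospace and Electronic Systems*, vol. 33, 1997.

[3] P. K. Varshney, *Distributed Detection and Data Fusion*. Springer, 1997.

[4] R. Radner, "Team decision problems," *Ann. Math. Statist.*, vol. 33, 1962.

[5] R. R. Tenney and N. R. Sandell, "Detection with distributed sensors," *IEEE Trans. Aerospace and Electronic Systems*, vol. 17, 1981.

[6] Z. B. Tang, K. R. Pattipati, and D. L. Kleinman, "An algorithm for determining the decision thresholds in a distributed detection problem," *IEEE Trans. Systems, Man, and Cybernetics*, vol. 21, 1991.

[7] J. N. Tsitsiklis and M. Athans, "On the complexity of decentralized decision making and detection problems," *IEEE Trans. Automatic Control*, vol. 30, 1985.

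[8] D. Haussler, "Decision theoretic generalizations of the PAC model for neural net and other learning applications," *Information and Computation*, vol. 100, 1992.

[9] X. Nguyen, M. J. Wainwright, and M. I. Jordan, "Nonparametric decentralized detection using kernel methods," *IEEE Trans. Signal Processing*, vol. 53, 2005.

[10] C. Jin, L. T. Liu, R. Ge, and M. I. Jordan, "On the local minima of the empirical risk," arXiv:1803.09357, 2018.

[11] E. Areyan Viqueira, C. Cousins, E. Upfal, and A. Greenwald, "Learning equilibria of simulation-based games," arXiv:1905.13379, 2019.

[12] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth, "Preserving statistical validity in adaptive data analysis," *Proc. STOC*, 2015.

[13] R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer, and J. Ullman, "Algorithmic stability for adaptive data analysis," *Proc. STOC*, 2016.

[14] M. Hardt, "Climbing a shaky ladder: Better adaptive risk estimation," arXiv:1706.02733, 2017.

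[15] E. Gribelyuk, H. Lin, X. Lyu, M. Majid, D. P. Woodruff, H. Yu, and S. Zhou, "Adaptive data analysis and adversarial robustness on insertion-deletion streams," arXiv:2611.08699, 2026.

[16] M. Bun, K. Nissim, U. Stemmer, and S. Vadhan, "Differentially private release and learning of threshold functions," *Proc. FOCS*, 2015.

[17] F. McSherry and K. Talwar, "Mechanism design via differential privacy," *Proc. FOCS*, 2007.

[18] N. Alon, R. Bassily, and S. Moran, "Limits of private learning with access to public data," *Proc. NeurIPS*, 2019. See also A. Beimel, K. Nissim, and U. Stemmer, "Private learning and sanitization: Pure vs. approximate differential privacy," *Proc. RANDOM*, 2013.

[19] C. Jung, K. Ligett, S. Neel, A. Roth, S. Sharifi-Malvajerdi, and M. Shenfeld, "A new analysis of differential privacy's generalization guarantees," *Proc. ITCS*, 2020.

[20] M. Hardt and G. N. Rothblum, "A multiplicative weights mechanism for privacy-preserving data analysis," *Proc. FOCS*, 2010.

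[21] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth, "Generalization in adaptive data analysis and holdout reuse," *Proc. NIPS*, 2015.

[22] D. Haussler, "Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension," *J. Combin. Theory Ser. A*, vol. 69, 1995.
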